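# A SHORT PROOF OF THE WHITTLE ACTOR-CRITIC LANDSCAPE THEOREM: A CONTINUITY APPROACH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Whittle actor-critic (WAC) method learns an index vector by minimizing the cost of its threshold policies, integrated over the activation price. Its main guarantee states that, under an active-time condition, this non-convex objective has no spurious stationary point when the indices are distinct, and no spurious local minimum when some are tied. The existing proof takes nine lemmas and an intermediate theorem, and it treats ties separately. In this paper, we prove the full guarantee in three short steps from the performance-difference identity. The first-order conditions prevent the Q-value difference of the threshold policy from jumping as the price varies. This difference is then strictly increasing and vanishes at the candidate index, which must therefore be the Whittle index. The proof is self-contained, has no separate case for ties, and establishes indexability along the way.

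## 1 INTRODUCTION

The Whittle index (Whittle, 1988) assigns to each state of a restless bandit arm the activation price at which resting becomes optimal. One way to learn it is to take a candidate vector $\phi$, activate at price $\lambda$ the states with $\phi(s)>\lambda$, and minimize the resulting cost integrated over $\lambda$. This objective was introduced by Nakhleh et al. (2022) and underlies the WAC method of Anonymous (2026). The main theorem of the latter work (their Theorem 4.1) shows that, under an active-time condition, the objective has no spurious stationary points or local minima.

However, the proof of that theorem is long. It compares the ordering of states under $\phi$ with their true Whittle ordering, and reaches a contradiction by a backward induction over triples of lines. A second argument handles ties. For distinct indices, one could instead invoke the theory of partial conservation laws (Niño-Mora, 2001; 2002), but this moves the work into a general verification theorem and still leaves the ties.

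This raises the question: "Can optimality be read directly from the first-order conditions?" We show that it can. Our key observation concerns the two threshold policies used just below and just above a price $t$. The right derivatives of the objective say that the second policy is at least as good as the first at price $t$, from every initial state. The left derivatives say the reverse. The two policies thus have the same value vector, however many states switch at $t$. It follows that each state's Q-value difference is continuous in the price. The active-time condition makes it increasing, so its sign is known at every price.

Several ingredients come from earlier work. The performance-difference identity is standard (Kakade & Langford, 2002). Certifying an index through the sign of the Q-value difference along threshold policies is an idea of Niño-Mora (2020a; 2026). Gast et al. (2023) follow the same quantity along optimal policies to compute the index. Our contribution is the two-sided comparison above and the short proof that it gives. Appendix C discusses these connections in detail.

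## 2 PROBLEM FORMULATION

### 2.1 Preliminaries on the single-arm problem and Whittle index

Consider an arm with a finite state space $\mathcal S$ of size $d$, actions $a\in\{0,1\}$, kernel $P(s'\mid s,a)$, cost $c(s,a)$, and discount factor $\gamma\in(0,1)$. The MDP $\mathcal E(\lambda)$ has stage cost $c(s,a)+\lambda a$. A *policy* is a vector $\pi\in\{0,1\}^{\mathcal S}$, and it is *optimal* if it minimizes the discounted cost from every initial state. As usual, restricting to such policies loses nothing (Puterman, 1994, Chapter 6).

Let $P_\pi$ and $c_\pi$ be the transition matrix and cost vector of $\pi$, and set
$$G_\pi:=(I-\gamma P_\pi)^{-1}=\sum_{n\ge0}\gamma^nP_\pi^n .$$
Note that $G_\pi\ge I$ entrywise. The value vector, Q-function, and *Q-value difference* of $\pi$ are
$$
\begin{aligned}
V^\pi_\lambda&:=G_\pi(c_\pi+\lambda\pi),\\
Q^\pi_\lambda(s,a)&:=c(s,a)+\lambda a+\gamma\sum_{s'}P(s'\mid s,a)V^\pi_\lambda(s'),\\
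\Delta^\pi_\lambda(s)&:=Q^\pi_\lambda(s,1)-Q^\pi_\lambda(s,0).
\end{aligned}\tag{1}
$$
All three are affine in $\lambda$. Let $\mu$ be the uniform distribution on $\mathcal S$, and write $V^\pi_\lambda(\mu):=\mu^\top V^\pi_\lambda$. The slope of $V^\pi_\lambda(\mu)$ in $\lambda$ is the *active time* $\mathrm{AT}(\pi):=\mu^\top G_\pi\pi$, the expected discounted number of activations.

The *passive set* $\mathcal P(\lambda)$ consists of the states at which some optimal policy for $\mathcal E(\lambda)$ takes action $0$. The arm is *indexable* if $\mathcal P(\lambda)$ is non-decreasing in $\lambda$. Its *Whittle index* is then $\phi^*(s):=\inf\{\lambda: s\in\mathcal P(\lambda)\}$.

### 2.2 Formulation of the index learning objective

For $\phi\in\mathbb R^d$, define the $\lambda$-threshold policy $\pi^\phi_\lambda(s):=\mathbf 1\{\phi(s)>\lambda\}$. Given $M>0$, the WAC objective is
$$g(\phi):=\int_{-M}^{M}V_\lambda^{\pi^\phi_\lambda}(\mu)\,\mathrm d\lambda. \tag{2}$$
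Let $\mathcal D_M$ be the set of points of $(-M,M)^d$ whose components are distinct. Since $g$ need not be differentiable outside $\mathcal D_M$, we use the one-sided partial derivatives
$$\partial_s^\pm g(\phi):=\lim_{h\to0^\pm}\frac{g(\phi+he_s)-g(\phi)}{h},$$
which are computed in Appendix A.1.

**Definition 2.1** (Critical point)**.** A point $\phi\in(-M,M)^d$ is *critical* if $\partial^-_sg(\phi)\le0\le\partial^+_sg(\phi)$ for every $s\in\mathcal S$.

Every stationary point and every local minimum of $g$ in $(-M,M)^d$ is critical.

## 3 THEORETICAL GUARANTEES FOR THE WAC OBJECTIVE

Our only hypothesis is Assumption G.1 of Anonymous (2026). Let $\pi^{s\to a}$ denote the policy $\pi$ with its action at $s$ set to $a$.

**Assumption 3.1** (Active-time condition)**.** $\mathrm{AT}(\pi^{s\to1})>\mathrm{AT}(\pi^{s\to0})$ for every policy $\pi$ and state $s$.

**Theorem 3.2.** *Under Assumption 3.1, let $\phi$ be a critical point of $g$. Then, for every $\lambda\in\mathbb R$, the policy $\pi^\phi_\lambda$ is optimal for $\mathcal E(\lambda)$ and*
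$$\mathcal P(\lambda)=\{s:\phi(s)\le\lambda\}.$$
*Hence the arm is indexable and $\phi=\phi^*$. In particular, every stationary point of $g$ in $\mathcal D_M$, and every local minimum of $g$ in $(-M,M)^d\setminus\mathcal D_M$, equals $\phi^*$.*

The last sentence is Theorem 4.1 of Anonymous (2026). The proof is in Appendix A.

That proof does not presuppose that $\phi^*$ exists. We can therefore obtain existence by applying the theorem to a minimizer of $g$. This recovers two known facts: the sufficiency of Assumption 3.1 for indexability, which Anonymous (2026) derives from Zhou & Lin (2024), and the global optimality of $\phi^*$ (Nakhleh et al., 2022).

**Corollary 3.3.** *Under Assumption 3.1, the arm is indexable with finite indices. Whenever $\phi^*\in(-M,M)^d$, the vector $\phi^*$ is a global minimizer of $g$ and is its unique critical point.*

The corollary is proved in Appendix B and is not needed for Theorem 3.2.

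## 4 CONCLUSION

We have derived the WAC landscape theorem from one identity and the monotonicity of a continuous piecewise-affine function. Like the original, the result concerns the exact tabular objective in a fixed environment. It makes no claim about the convergence of neural-network training.

## A PROOF OF THEOREM 3.2

We first rederive the standard performance-difference identity and the derivatives of $g$, both of which the original proof also uses. We then give the main argument. For a fixed $\phi$, write
$$\pi_\lambda(s):=\mathbf 1\{\phi(s)>\lambda\},\qquad \pi^-_\lambda(s):=\mathbf 1\{\phi(s)\ge\lambda\}.$$
Thus $\pi_\lambda=\pi_t^-$ for $\lambda$ slightly below $t$, and $\pi_\lambda=\pi_t$ for $\lambda$ slightly above $t$.

### A.1 The performance-difference identity and the derivatives

**Lemma A.1.** *For any policies $\sigma,\pi$ and any $\lambda$, with $\odot$ denoting the entrywise product,*
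$$V^\sigma_\lambda-V^\pi_\lambda=G_\sigma\big[(\sigma-\pi)\odot\Delta^\pi_\lambda\big]. \tag{3}$$

*Proof.* We have $(I-\gamma P_\sigma)(V^\sigma_\lambda-V^\pi_\lambda)=c_\sigma+\lambda\sigma+\gamma P_\sigma V^\pi_\lambda-V^\pi_\lambda$. The entry of this vector at $s$ is $Q^\pi_\lambda(s,\sigma(s))-Q^\pi_\lambda(s,\pi(s))=(\sigma(s)-\pi(s))\Delta^\pi_\lambda(s)$. □

One of the policies $\pi^{s\to1},\pi^{s\to0}$ is $\pi$. Taking $\sigma$ to be the other and averaging (3) over $\mu$ gives
$$V^{\pi^{s\to1}}_\lambda(\mu)-V^{\pi^{s\to0}}_\lambda(\mu)=\rho(\pi,s)\,\Delta^\pi_\lambda(s), \tag{4}$$
where $\rho(\pi,s):=(\mu^\top G_\sigma)(s)\ge\mu(s)>0$ does not depend on $\lambda$.

Now let $t=\phi(s)$ and let $h>0$ be small. Raising $\phi(s)$ by $h$ changes the policy in (2) only for $\lambda\in[t,t+h)$, where it switches $\pi_t$ to active at $s$. Lowering $\phi(s)$ by $h$ changes the policy only for $\lambda\in[t-h,t)$, where it switches $\pi_t^-$ to passive at $s$. Integrating (4) over these intervals, dividing by $h$, and letting $h\to0$, we obtain
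$$\partial^+_sg(\phi)=\rho(\pi_t,s)\,\Delta^{\pi_t}_t(s),\qquad \partial^-_sg(\phi)=\rho(\pi^-_t,s)\,\Delta^{\pi^-_t}_t(s). \tag{5}$$

### A.2 The main argument

*Proof of Theorem 3.2.* Let $\phi$ be critical. For each state $s$, consider the function $f_s(\lambda):=\Delta^{\pi_\lambda}_\lambda(s)$ on $\mathbb R$.

**Step 1: $f_s$ is continuous and vanishes at $\phi(s)$.** Fix $t\in\mathbb R$ and let $D:=\{x:\phi(x)=t\}$, so that $\pi^-_t-\pi_t=\mathbf 1_D$. By (5), criticality gives
$$\Delta^{\pi^-_t}_t(x)\le0\le\Delta^{\pi_t}_t(x)\qquad\text{for all }x\in D. \tag{6}$$
Applying (3) to these two policies in both orders yields, entrywise,
$$0\;\le\;G_{\pi^-_t}\big[\mathbf 1_D\odot\Delta^{\pi_t}_t\big]\;=\;V^{\pi^-_t}_t-V^{\pi_t}_t\;=\;G_{\pi_t}\big[\mathbf 1_D\odot\Delta^{\pi^-_t}_t\big]\;\le\;0. \tag{7}$$
The two value vectors are therefore equal. By (1), $\Delta^{\pi^-_t}_t(s)=\Delta^{\pi_t}_t(s)$ for *every* state $s$. The left side is the left limit of $f_s$ at $t$, and the right side is both $f_s(t)$ and the right limit. So $f_s$ is continuous. Taking $t=\phi(s)$, (6) now gives $f_s(\phi(s))=0$.

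**Step 2: $f_s$ is strictly increasing.** The left side of (4) has slope $\mathrm{AT}(\pi^{s\to1})-\mathrm{AT}(\pi^{s\to0})>0$ in $\lambda$. Hence $\Delta^\pi_\lambda(s)$ has positive slope for each fixed $\pi$. The continuous function $f_s$ consists of finitely many such affine pieces, so it is strictly increasing. With Step 1, this gives
$$\operatorname{sgn}\Delta^{\pi_\lambda}_\lambda(s)=\operatorname{sgn}\big(\lambda-\phi(s)\big)\qquad\text{for all }s\text{ and }\lambda. \tag{8}$$

**Step 3: $\phi$ is the Whittle index.** Fix $\lambda$ and any policy $\sigma$. By (8), the vector $(\sigma-\pi_\lambda)\odot\Delta^{\pi_\lambda}_\lambda$ is nonnegative, and it is positive at each $s$ with $\phi(s)>\lambda$ and $\sigma(s)=0$. Since $G_\sigma\ge I$, (3) gives $V^\sigma_\lambda\ge V^{\pi_\lambda}_\lambda$, strictly at each such $s$. Thus $\pi_\lambda$ is optimal, and no optimal policy is passive at a state with $\phi(s)>\lambda$. Therefore $\mathcal P(\lambda)=\{s:\phi(s)\le\lambda\}$, so the arm is indexable and $\phi^*=\phi$. □

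## B PROOF OF COROLLARY 3.3

*Proof.* By (4) and Assumption 3.1, each of the finitely many affine functions $\lambda\mapsto\Delta^\pi_\lambda(s)$ has positive slope. Choose $M_0>0$ such that
$$\Delta^\pi_{-M_0}(s)<0<\Delta^\pi_{M_0}(s)\qquad\text{for all }\pi\text{ and }s,$$
and let $g_0$ be the objective (2) with $M=M_0$. Moving one coordinate of $\phi$ by $h$ changes a uniformly bounded integrand on a set of length at most $|h|$. So $g_0$ is continuous and has a minimizer $\phi$ on $[-M_0,M_0]^d$.

The derivation of (5) also applies on the boundary of this cube, for inward directions. If $\phi(s)=M_0$, it gives $\partial_s^-g_0(\phi)>0$. If $\phi(s)=-M_0$, it gives $\partial_s^+g_0(\phi)<0$. Both contradict minimality, so $\phi$ is interior and hence critical.

By Theorem 3.2, the arm is indexable with $\phi^*=\phi$, and $\pi^{\phi^*}_\lambda$ is optimal for every $\lambda$. Thus $\phi^*$ minimizes the integrand of (2) pointwise, for any $M$. When $\phi^*\in(-M,M)^d$ it is therefore critical, and Theorem 3.2 gives uniqueness. □

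## C FURTHER DISCUSSION ON EARLIER PROOFS

**The original proof.** Anonymous (2026) starts from the counterparts of (3)–(5) and takes indexability from Zhou & Lin (2024). Their Appendix G then proceeds in two parts:

- Lemmas G.5, G.6, G.8–G.12 and Theorem G.13 handle distinct indices, using consistent points, triangle triples, and Whittle-compatible orderings.
- Lemmas G.15 and G.16, with a further case analysis, reduce tied indices to the first part.

Appendix A.2 replaces both parts. The saving comes from working with value *vectors*. The original argument tracks the scalar lines $V^\pi_\lambda(\mu)$, so it has to move information between states by repeated exchanges. The vector equality in (7) controls the Q-value differences of all states at once.

**Partial conservation laws.** The slope of $\Delta^\pi_\lambda(s)$ is Niño-Mora's *marginal work*. The equivalence between its positivity and monotonicity of the active time, used in Step 2, is due to Niño-Mora (2002, Proposition 6.2). His verification theorem, restated in Niño-Mora (2020b, Theorem 1), concerns a suitable family of active sets with positive marginal work. It says that if the adaptive-greedy algorithm on this family outputs a monotone sequence, then that sequence is the Whittle index.

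For a stationary $\phi\in\mathcal D_M$, one can take the family to be the chain of active sets of $\phi$. The algorithm then outputs the components of $\phi$ in order, which gives the distinct-index half of the theorem. This route relies on the conservation-law and linear-programming arguments behind the verification theorem. It also needs an additional argument at ties, where local minimality supplies only the inequalities (6). Our proof uses none of that machinery, and (7) covers ties directly.

**Sign arguments along threshold policies.** The closest antecedent of Steps 2 and 3 is the real-state framework of Niño-Mora (2020a; 2026). Condition (PCLI3b) of the 2026 paper expresses the Q-value difference of a threshold policy as a Stieltjes integral of marginal work, and Remark 6 there reads off the analogue of (8). That integral identity is a hypothesis of the verification theorem in that paper. In the finite-state setting, Gast et al. (2023, Lemma 2) note that switching an optimal policy at one indifferent state preserves all Q-value differences. Step 1 obtains the required continuity from the one-sided derivatives of $g$ alone, for policies not yet known to be optimal and for any number of simultaneous switches.
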